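# Learning the sensitivity parameter in an instrumental variable analysis of engagement with a mobile intervention

Claude

*Autonomous unpublished manuscript*

**Abstract**: Effects of a text message intervention at different levels of engagement can be indexed by $\gamma$, the ratio of the effect among subjects who never respond to the effect among subjects who always respond. This ratio is treated as a sensitivity parameter. However, if the intervention shifts the outcome distribution within each of $K$ engagement levels, a two-arm trial determines $\gamma$ up to finitely many values, with no exclusion restriction and under arbitrary confounding. We ask how large $K$ can be before this information becomes useless. With $N$ subjects, the threshold is $K=(\log N)^{1/3+o(1)}$. Below it, uniformly valid confidence sets for $\gamma$ can have vanishing measure, and above it they cannot. For fixed $K$, the minimax measure is $N^{-\Theta(1/K^2)}$, whereas the familiar exponents for location mixtures are of order $1/K$. The exact rate is $N^{-1/4}$ for one message and $N^{-1/8}$ for two. The upper bound requires no rank, separation, or point identification condition.

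## 1 Introduction

Interactive text messages give trialists an objective measure of engagement, namely the proportion of messages a subject answers. Subjects may benefit from messages they do not answer, so the exclusion restriction is not credible. Spieker et al. [1] replace it with the *$\gamma$-principle*, under which the local average treatment effect keeps its sign and grows in magnitude with engagement. The effect curve is then determined by the intention-to-treat (ITT) effect, a monotone shape $h$, and the ratio $\gamma$ of its endpoints. The analyst supplies both $h$ and $\gamma$.

That analysis uses the outcome only through its means. In the simulation model of [1], the intervention shifts the whole outcome distribution within each engagement stratum, and higher moments then carry information about $\gamma$. We will see that, when $h$ is unknown, this information can leave an interval of values if engagement is continuous. It leaves only finitely many if engagement is discrete. A response rate from $K-1$ messages has $K$ levels and approaches a continuum as messages are added. It is therefore natural to ask how many messages a trial can use and still learn $\gamma$.

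We answer in terms of $\Lambda(N,K)$, the minimax expected Lebesgue measure of a confidence set for $\gamma$. We prove that

$$
\frac{c}{K}\,N^{-1/(2\lfloor (K+1)^2/4\rfloor)}\;\le\;\Lambda(N,K)\;\le\;K^{CK}N^{-1/(K^2-K+2)},
$$

and that $\Lambda(N,K)$ is bounded away from zero once $K^3\ge C\log N$. The cube arises because the data may admit exponentially many candidates for $\gamma$, each of which can be located only to within $N^{-\Theta(1/K^2)}$.

Section 2 gives the model and the criterion. In Section 3, we bound the set of effect curves that nearly satisfy the moment equations, and in Section 4 we turn this bound into a confidence set. Section 5 constructs the trials that give the lower bounds. Section 6 discusses earlier work and what remains open.

## 2 Definitions, assumptions, and finite identifiability

### 2.1 Notation

We observe $N$ independent copies of $(Z,A,Y)$, denoting assignment, engagement, and outcome. Potential variables are written $A^z$ and $Y^z$. Engagement under the intervention takes values $0=a_1<\dots<a_K=1$, where $K\ge2$. Following [1], let

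$$
\Delta_k=\Delta(a_k)=\mathrm E[Y^{1}-Y^{0}\mid A^{1}=a_k],\qquad \gamma=\Delta_1/\Delta_K .
$$

Three integers appear throughout:

$$
J=\binom{K+1}{2},\qquad M=\binom K2+1,\qquad m=\left\lfloor\frac{(K+1)^2}{4}\right\rfloor .
$$

### 2.2 Assumptions

Fix $0<\kappa\le1/20$. The model $\mathcal P_K$ consists of all distributions satisfying the following.

1. Randomization: $Z\sim\text{Bernoulli}(1/2)$ is independent of the potential variables, $(A,Y)=(A^Z,Y^Z)$, and $A^0=0$.
2. The $\gamma$-principle: $0\le\Delta_1\le\dots\le\Delta_K$.
3. Location shift: given $A^1=a_k$, the variables $Y^1-\Delta_k$ and $Y^0$ have the same distribution.
4. Regularity: $\mathrm E[e^{|Y^z|}]\le2$ for $z=0,1$, $\ \mathrm P(A^1=a_k)\ge\kappa/K$ for all $k$, and $\kappa\le\Delta_K\le1$.

Assumptions 1 and 2 give the setting of [1], with effects oriented to be nonnegative. Assumption 3 is the substantive addition. It lets the distribution of $Y^0$ vary arbitrarily across strata, so confounding is unrestricted. Assumption 4 fixes the outcome scale and keeps the denominator of $\gamma$ away from zero.

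### 2.3 Finite identifiability of $\gamma$

Suppose first that $h$ is known, so that $\Delta(a)=\Delta_{\rm ITT}+\xi\{h(a)-\mathrm E[h(A^1)]\}$ with $\xi=\Delta(1)-\Delta(0)$. Assumption 3 gives

$$
\xi^2\,\mathrm{Var}\{h(A^1)\}-2\xi\,\mathrm{Cov}\{Y^1,h(A^1)\}+\mathrm{Var}(Y^1)-\mathrm{Var}(Y^0)=0 .
$$

Hence $\gamma$ has at most two possible values. When $h$ is unknown, the number of values is still finite. This follows from Theorem 3.2 of Loh [2], on treating the control arm as an additional category of the regressor.

Finiteness fails for continuous engagement. Let $A^1$ be uniform on $[0,1]$, let $U$ be independent noise, and put $Y^1=U+1+A^1$ and $Y^0=U+\cos(\theta+2\pi A^1)/10$. Every $\theta$ gives the same observed distribution and a positive increasing effect curve. Yet $\gamma=(10-\cos\theta)/(20-\cos\theta)$.

### 2.4 Measuring what a trial can learn

Distant values of $\gamma$ can fit the data exactly, so we allow confidence sets that are not intervals. Fix $\alpha\in(0,1)$ and define

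$$
\Lambda(N,K)=\inf_{\widehat{\mathcal C}}\ \sup_{P\in\mathcal P_K}\mathrm E_P|\widehat{\mathcal C}| .
$$

Here $|\cdot|$ is Lebesgue measure. The infimum is over jointly measurable random sets $\widehat{\mathcal C}\subseteq[0,1]$ that contain $\gamma$ with probability at least $1-\alpha$ under every $P\in\mathcal P_K$.

Positive constants $c$ and $C$ may change between occurrences. They depend only on $\alpha$ and $\kappa$, and never on $N$ or $K$.

## 3 Bounding the set of compatible effects

### 3.1 Moment equations

For $1\le k\le K$ and $0\le j\le J$, put

$$
\mu_{kj}=\frac{\mathrm E[(-Y^1)^j\,1(A^1=a_k)]}{j!},\qquad \mu_{0j}=-\frac{\mathrm E[(-Y^0)^j]}{j!}.
$$

Assumption 4 gives $|\mu_{kj}|\le1$, and $\mu_{k0}\ge\kappa/K$ for $k\ge1$. Let $\phi_k(t)=\sum_{j\le J}\mu_{kj}t^j$. For a candidate effect vector $x=(x_1,\dots,x_K)$, set $x_0=0$ and define polynomials $F_j$ by

$$
\sum_{k=0}^K\phi_k(t)e^{tx_k}=\sum_{j\ge0}F_j(x)\,t^j. \tag{1}
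$$

Then $F_0=0$, and Assumption 3 gives $F_j(\Delta)=0$ for $j\le J$. Write

$$
G=\sum_{j=1}^JF_j^2,\qquad S_\delta=\{x\in\mathbb R^K:G(x)\le\delta^2\}.
$$

The quadratic part of $F_2$ is $\sum_k\mu_{k0}x_k^2/2$. Consequently $S_2$ is compact and lies in $[-K^C,K^C]^K$.

Our aim is to show that $S_\delta$ consists of small pieces. We extract an analytic arc from any large piece and then use Wronskians to show that (1) cannot stay small along it.

### 3.2 Two preliminary lemmas

The first lemma says that functions with separated growth rates cannot nearly cancel.

**Lemma 1.** *There is an absolute constant $C_1$ with the following property. Let $n\le K+1$ numbers $v_k\in[-1,1]$ be divided into nonempty groups $I_1,I_2$, with $\min_{I_1}v_k-\max_{I_2}v_k\ge1/K$. Let $u_k$ be holomorphic near the closed unit disc, with $|u_k-v_k|\le K^{-C_1K}$ on that disc. For $b=1,2$, suppose that $g_b$ is annihilated by the product, in some order, of the operators $d/ds-u_k$, $k\in I_b$. Then*

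$$
|g_1(0)|\le K^{C_1K}\max_{0\le i<n}|(g_1+g_2)^{(i)}(0)| .
$$

*Proof.* List $I_b$ as $k_1,k_2,\dots$ in the order in which its operators are applied. Put $y_{b,1}=g_b$ and $y_{b,j+1}=(d/ds-u_{k_j})y_{b,j}$. The vector $y=(y_{b,j})_{j\le|I_b|}\in\mathbb C^n$ satisfies $y'=(B+E(s))y$. Here $B$ has two bidiagonal blocks, with the $v_k$ on the diagonal and ones above it. The matrix $E$ is diagonal, with entries bounded by $K^{-C_1K}$. Let $\ell(y)=y_{1,1}+y_{2,1}$ and $\chi_b(z)=\prod_{k\in I_b}(z-v_k)$.

Fix $(b,j)$, let $b'$ be the other group, and put $P(z)=\prod_{l<j}(z-v_{k_l})$. Let $Q$ be $\chi_{b'}$ times the Hermite interpolant of $P/\chi_{b'}$ at the roots of $\chi_b$. Then $\deg Q<n$, $Q\equiv P\pmod{\chi_b}$, and $Q\equiv0\pmod{\chi_{b'}}$. The Cayley–Hamilton theorem gives $y_{b,j}=\ell(Q(B)y)$.

Write the divided differences of $P/\chi_{b'}$ as Cauchy integrals over the contour at distance $1/(2K)$ from the segment spanned by group $b$. Each is at most $(6K)^n$ in modulus. By Newton's interpolation formula, the absolute coefficients of $Q$ sum to at most $n(12K)^n$. Therefore

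$$
|y(0)|_\infty\le n(12K)^n\max_{i<n}|\ell(B^iy(0))| .
$$

Gronwall's inequality along rays gives $|y(s)-e^{sB}y(0)|_\infty\le e^3K^{-C_1K}|y(0)|_\infty$ for $|s|\le1$. By Cauchy's estimate,

$$
|(g_1+g_2)^{(i)}(0)-\ell(B^iy(0))|\le2e^3\,i!\,K^{-C_1K}|y(0)|_\infty .
$$

For large $C_1$ this error can be absorbed into the left side of the preceding display, and the claim follows. ∎

For a holomorphic arc $x(\theta)$, with $x_0\equiv0$, define $b_{ik}(t,\theta)$ by $\partial_\theta^ie^{tx_k}=b_{ik}e^{tx_k}$. This is a polynomial in $t$ of degree at most $i$. Its coefficient of $t^i$ is $(x_k')^i$, and it is divisible by $t$ when $i\ge1$. For $I\subseteq\{0,\dots,K\}$, let

$$
w_I(t,\theta)=\det(b_{ik})_{0\le i<|I|,\ k\in I},\qquad w_\emptyset=1 .
$$

The Wronskian of the functions $e^{tx_k}$, $k\in I$, is $w_I\prod_{k\in I}e^{tx_k}$. Call $I$ *reduced* if the functions $x_k'$, $k\in I$, are distinct. Put $\omega=K^{-C_1K}/4$.

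**Lemma 2.** *Let $0<\delta\le1$, and suppose that a coordinate projection of $S_\delta$ has measure $\epsilon>0$. There are a number $R$ with $1\le R\le K^{CK}/\epsilon$ and an arc $x(\theta)$, holomorphic near the disc $|\theta|\le1/R$, with the following properties.*

*(a) The point $x(0)$ lies in $S_{2\delta}$. The numbers $v_k=x_k'(0)$ lie in $[-1,1]$, and one of them equals $1$.*

*(b) On the disc, $|F_j(x(\theta))|\le4\delta$ for $j\le J$, and $|x_k'(\theta)-v_k|\le2\omega$ for all $k$.*

*(c) If $I$ is reduced and $t^{J+1}=R^{J+1}$, then $w_I(t,\cdot)$ has no zero on the disc, and $|\partial_\theta w_I/w_I|\le\omega R$ there.*

*Proof.* We may assume that the projection is onto the first coordinate.

*Step 1: an algebraic curve.* The critical values of the map $(\partial_2G,\dots,\partial_KG):\mathbb C^K\to\mathbb C^{K-1}$ lie in a proper algebraic subset. Choose a real regular value $\beta$ so small that $|\sum_{k\ge2}\beta_kx_k|\le\delta^2$ on $S_{2\delta}$, and let $\Gamma$ be its fiber.

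Whenever the slice $x_1=\theta$ meets $S_\delta$, minimize $G-\sum_{k\ge2}\beta_kx_k$ over its intersection with $S_{2\delta}$. The minimizer has $G\le3\delta^2$, so it is interior and lies on $\Gamma$. Thus $\Gamma$ is a smooth complex curve, and the real curve $\Gamma\cap S_{2\delta}$ has length at least $\epsilon$. By Bézout's inequality [3], the degrees of the irreducible components of $\Gamma$ sum to at most $D=(2J)^K$.

Divide this real curve according to the component it lies on and the coordinate of its tangent that is largest in modulus. Some part $X$, belonging to a component $\Gamma_0$ and a coordinate $k_*$, has length at least $\epsilon/(KD)$. The function $\theta=x_{k_*}$ is nonconstant on $\Gamma_0$, and hence at most $D$-to-one. Its derivative with respect to arc length on $X$ is at least $K^{-1/2}$ in modulus. The area formula gives

$$
|\theta(X)|\ge\epsilon/(KD)^2. \tag{2}
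$$

*Step 2: removing exceptional values.* The signed maximal minors of the Jacobian of the map in Step 1 form a nonvanishing tangent field $T$ on $\Gamma$. Its entries are polynomials of degree at most $2JK$. On $\Gamma_0$ we have $d/d\theta=T_{k_*}^{-1}\sum_kT_k\partial_k$.

For each fixed $t$, the functions $F_j$ ($j\le J$), $x_k'$, and $w_I(t,\cdot)$ are therefore quotients of polynomials of degree at most $K^C$, with denominator a power of $T_{k_*}$. By Bézout's inequality, each is either constant or takes every value at most $p=DK^C$ times on $\Gamma_0\setminus\{T_{k_*}=0\}$.

For reduced $I$, the leading coefficient of $w_I$ in $t$ is the Vandermonde determinant of the $x_k'$, which is not identically zero. So $w_I(t,\cdot)\equiv0$ for only finitely many $t$. Choose $R\in[R_0,2R_0]$ different from the moduli of all these $t$. Here $R_0=K^{C_2K}/\epsilon$, and $C_2$ is fixed below.

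List the functions $F_j$, $x_k'$, and $w_I(t,\cdot)$, for reduced $I$ and $t^{J+1}=R^{J+1}$. Call a complex value of $\theta$ exceptional if it is

- attained at a zero of $T_{k_*}$;
- attained at a zero of a listed function that is not identically zero; or
- the limit of $\theta$ along one of the at most $D$ branches of $\Gamma_0$ at infinity.

There are at most $K^{CK}$ exceptional values, whatever the choice of $R$. Above their complement, $\theta$ is a proper local biholomorphism, and hence a covering map.

By (2), some point of $\theta(X)$ is at distance at least $\rho=\epsilon K^{-CK}$ from all exceptional values. Translate this point to zero. Lift the disc $|\theta|<\rho$ to $\Gamma_0$ through the corresponding point of $X$. The resulting arc satisfies (a).

*Step 3: slow variation.* Let $\psi$ be a nonconstant listed function. It has no zero on this disc and takes each value at most $p$ times. The image of $\log\psi$ therefore contains no disc of radius greater than $\pi p$.

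Bloch's theorem states that the image of a disc of radius $r$ under a holomorphic function $g$ contains a disc of radius $cr|g'|$, where $g'$ is evaluated at the center and $c$ is absolute. Hence $|\psi'/\psi|\le Cp/\rho$ for $|\theta|\le\rho/2$.

Neither $p$ nor $\rho$ depends on $C_2$, and $\epsilon\le K^C$. We can therefore fix $C_2$ so that $R\ge\max(1,2/\rho)$ and $Cp/\rho\le\omega R$. This proves (c). It also gives $|\psi(\theta)-\psi(0)|\le2\omega|\psi(0)|$ for $|\theta|\le1/R$, which proves (b). Constant listed functions satisfy these bounds trivially. ∎

### 3.3 The covering bound

**Theorem 1.** *For every $P\in\mathcal P_K$ and $0<\delta\le1$, the set $S_\delta$ is covered by at most $K^{CK}$ cubes of side $K^{CK}\delta^{1/M}$.*

*Proof.* By Milnor's theorem [4], the real zero set of a polynomial of degree $d$ in $n$ variables has at most $d(2d-1)^{n-1}$ connected components. Since $S_\delta$ is the projection of $\{G(x)+z^2=\delta^2\}$, it has at most $(4J)^{K+1}$ components. Each projects onto an interval in every coordinate. It thus suffices to show that the measure $\epsilon$ of any coordinate projection of $S_\delta$ is at most $K^{CK}\delta^{1/M}$.

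Suppose that $\epsilon>0$, and take the arc from Lemma 2. The numbers $v_0,\dots,v_K$ include $v_0=0$ and $1$, so they leave a gap of length at least $1/K$ within $[0,1]$. Let $\mathcal U$ be the set of indices whose $v_k$ lies above the gap. It is nonempty and excludes $0$.

Let $I$ contain one index for each distinct function among $x_0',\dots,x_K'$. Write $n=|I|$ and $w(t)=w_I(t,0)$. Let $w_{(i)}(t)$ be the same determinant with row $i$ replaced by the indicator of $\mathcal U$. Cramer's rule gives

$$
\sum_{i<n}w_{(i)}(t)\,b_{ik}(t,0)=w(t)\,1(k\in\mathcal U). \tag{3}
$$

This holds for all $0\le k\le K$, because both sides depend on $k$ only through the function $x_k'$. The polynomials $w$ and $w_{(i)}$ have degree at most $\binom n2\le J$, and $t^{n-2}$ divides $w_{(i)}$.

We first compare these polynomials at large $t$. Fix $t$ with $t^{J+1}=R^{J+1}$, and use the variable $s=t\theta$. Recall the Frobenius factorization: if functions $e_1,e_2,\dots$ have nonvanishing successive Wronskians $W_0=1,W_1,W_2,\dots$, then their span is annihilated by successive application of the operators $d/ds-(\log(W_j/W_{j-1}))'$.

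Apply this to the functions $e^{tx_k(s/t)}$, separately for $k\in I\cap\mathcal U$ and for $k\in I\setminus\mathcal U$. The resulting coefficients have the form

$$
u_k=x_k'+\frac1t\left(\frac{\partial_\theta w_{I'\cup\{k\}}}{w_{I'\cup\{k\}}}-\frac{\partial_\theta w_{I'}}{w_{I'}}\right).
$$

By Lemma 2, $|u_k-v_k|\le4\omega$ for $|s|\le1$, so Lemma 1 applies.

Let $g$ be a linear combination of the functions $e^{tx_k(s/t)}$, $k\in I$, and let $g_1$ be its part indexed by $\mathcal U$. Equation (3) gives $w(t)g_1(0)=\sum_iw_{(i)}(t)\,t^ig^{(i)}(0)$. Since $w(t)\ne0$, the derivatives $g^{(i)}(0)$, $i<n$, can be prescribed freely. Lemma 1 now yields

$$
|w_{(i)}(t)|\le K^{C_1K}R^{-i}|w(t)|. \tag{4}
$$

For a power series in $t$, let $\|\cdot\|$ be the sum of the absolute coefficients of $t^0,\dots,t^J$. This seminorm is submultiplicative. At the $J+1$ points used in (4), we have $|w(t)|\le R^{\binom n2}\|w\|$. Discrete Fourier inversion bounds the coefficient of $t^j$ in $w_{(i)}$ by $R^{-j}$ times the largest value of $|w_{(i)}|$ at those points. Only $j\ge n-2$ occurs, and $\binom n2-(n-2)\le M$. Hence

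$$
\|w_{(i)}\|\le K^{CK}R^{M-i}\|w\|. \tag{5}
$$

Next, multiply (3) by $\phi_k(t)e^{tx_k(0)}$ and sum over $k$. With $\Phi(t)=\sum_{k\in\mathcal U}\phi_k(t)e^{tx_k(0)}$, equation (1) gives

$$
w(t)\Phi(t)=\sum_{i<n}w_{(i)}(t)\sum_{j\ge1}t^j\,\partial_\theta^iF_j(x(\theta))\Big|_{\theta=0}.
$$

For $j\le J$, Lemma 2(b) and Cauchy's estimate bound the derivative on the right by $4\,i!\,R^i\delta$. Together with (5), this shows that $\|w\Phi\|\le K^{CK}R^M\delta\|w\|$.

The constant term of $\Phi$ is a sum of stratum probabilities, so it is at least $\kappa/K$. Its coefficient of $t^j$ is at most $K^{Cj}$ in modulus for $j\ge1$. Inverting the series gives $\|\Phi^{-1}\|\le K^{CJ}$, and therefore

$$
0<\|w\|\le\|\Phi^{-1}\|\,\|w\Phi\|\le K^{CJ}R^M\delta\,\|w\|.
$$

Since $J\le2M$, we obtain $1/R\le K^C\delta^{1/M}$. Finally, $\epsilon\le K^{CK}/R$ by Lemma 2. ∎

## 4 Estimation and inference

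Estimate the coefficients in (1) by

$$
\widehat\mu_{kj}=\frac{2}{N\,j!}\sum_{i=1}^NZ_i1(A_i=a_k)(-Y_i)^j,\qquad
\widehat\mu_{0j}=-\frac{2}{N\,j!}\sum_{i=1}^N(1-Z_i)(-Y_i)^j ,
$$

and let $\widehat G$ be the resulting estimate of $G$. With $\delta_N=12K2^J/(\alpha\sqrt N)$, define

$$
\widehat{\mathcal C}=\left\{x_1/x_K:\ 0\le x_1\le\dots\le x_K\le1,\ \ x_K\ge\kappa,\ \ \widehat G(x)\le\delta_N^2\right\}.
$$

**Theorem 2.** *For all $N\ge1$, $K\ge2$, and $P\in\mathcal P_K$, the set $\widehat{\mathcal C}$ contains $\gamma$ with probability at least $1-\alpha$, and*

$$
\mathrm E_P|\widehat{\mathcal C}|\le K^{CK}N^{-1/(2M)} .
$$

*Proof.* Assumption 4 gives $\mathrm E[(Y^z)^{2j}]\le(2j)!$. Each $\widehat\mu_{kj}$ is therefore unbiased with variance at most $2\cdot4^j/N$. Put $\mathcal E=e\sum_{k,j}|\widehat\mu_{kj}-\mu_{kj}|$. Then

$$
\mathrm E[\mathcal E]\le e(K+1)2^{J+3/2}N^{-1/2}\le\alpha\delta_N .
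$$

By (1), $|\widehat G^{1/2}-G^{1/2}|\le\mathcal E$ on $[0,1]^K$. Since $G(\Delta)=0$, Markov's inequality gives the coverage claim.

Every $x$ in the definition of $\widehat{\mathcal C}$ lies in $S_{\delta_N+\mathcal E}$. On the permitted region, $x_1/x_K$ is $2/\kappa$-Lipschitz in the maximum norm. Theorem 1 gives $|\widehat{\mathcal C}|\le K^{CK}(\delta_N+\mathcal E)^{1/M}$, and this bound is trivial when $\delta_N+\mathcal E>1$. Jensen's inequality and $J\le2M$ complete the proof. ∎

The bound is stable under departures from the location shift assumption.

**Corollary 1.** *Replace Assumption 3 by the condition that the distributions of $Y^1-\Delta(A^1)$ and $Y^0$ can be coupled to differ by at most $\eta\le1$. With $\delta_N$ replaced by $\delta_N+6\eta$, the set $\widehat{\mathcal C}$ retains its coverage and has expected measure at most $K^{CK}(N^{-1/2}+\eta)^{1/M}$.*

*Proof.* The mean value theorem gives $\sum_{j\le J}|F_j(\Delta)|\le\eta\,\mathrm E[e^{|Y^0|+1}]\le6\eta$. The proof of Theorem 1 did not use Assumption 3, so the proof of Theorem 2 applies. ∎

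## 5 Least favorable trials

Both lower bounds use an argument of Pratt [5]. Fix $Q\in\mathcal P_K$ and an interval $E$. Suppose that each value in $E$ is the $\gamma$ of some member of $\mathcal P_K$ whose sample distribution is within total variation distance $(1-\alpha)/2$ of that of $Q$. Then every valid confidence set satisfies

$$
\mathrm E_Q|\widehat{\mathcal C}|\ge\int_EQ(u\in\widehat{\mathcal C})\,du\ge\tfrac12(1-\alpha)|E|. \tag{6}
$$

### 5.1 A fixed number of messages

An example with three equally likely strata shows the mechanism. Let $U$ be standard normal, and let $V$ be an independent standard exponential variable. Give the strata the control outcomes

$$
U-V+s+s^2/2,\qquad U-V-s+s^2/2,\qquad U-s^2 .
$$

The mixture has moment generating function

$$
\frac{e^{t^2/2}}3\left\{\frac{2\cosh(ts)\,e^{ts^2/2}}{1+t}+e^{-ts^2}\right\}.
$$

Odd powers of $s$ vanish by symmetry, and the third stratum cancels the term in $s^2$. Effects can thus move by order $s$ while the control distribution moves by order $s^4$. In general, $r$ symmetrically placed strata push the change to order $r$, and each further stratum adds another $r$.

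Let $f(y)=1/\{4\cosh^2(y/2)\}$ be the logistic density.

**Lemma 3.** *There are absolute constants $\epsilon_0,C_0>0$ with the following property. For $r\ge2$, $0\le q\le r$, and $0<\epsilon\le\epsilon_0$, there exist probability densities $f_1,\dots,f_{r+q},g$ lying between $f/2$ and $2f$, and continuous functions $s_k:\mathbb R\to[-3\epsilon,3\epsilon]$, such that $|s_1(\theta)-2\epsilon\cos\theta|\le\epsilon/10$ and*

$$
\left|\frac1{r+q}\sum_{k=1}^{r+q}f_k(y-s_k(\theta))-g(y)\right|\le(C_0\epsilon)^{r(q+1)}f(y)\qquad\text{for all real }y,\theta .
$$

*Proof.* For functions holomorphic on a strip, put

$$
\mathcal N_a(\psi)=\sup\{|\psi(y+z)|/f(y):y\in\mathbb R,\ z\in\mathbb C,\ |z|\le a\}.
$$

The formula for $f$ shows that $\mathcal N_2(f)$ and $\mathcal N_2(f')$ are finite. Let $\Psi$ be the logistic distribution function. Set $\tau=\tau_0^r$, where $\tau_0$ is a small absolute constant, and take $\epsilon_0\le\tau_0^2/20$.

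*The first $r$ strata.* Let $\zeta_1(w),\dots,\zeta_r(w)$ be the roots of $2\epsilon^rT_r(\zeta/(2\epsilon))=w$, where $T_r$ is the Chebyshev polynomial. The left side is monic, with all its zeros in $[-2\epsilon,2\epsilon]$. Hence $|\zeta_k(w)|\le1/2$ for complex $|w|\le4^{-r}$. Also $\sum_k\zeta_k(w)=0$. The function

$$
H(y;w,z)=\sum_{k=1}^r\{\Psi(y-\zeta_k(w)-z)-\Psi(y)\}
$$

is symmetric in the roots. It is therefore holomorphic for $|w|\le4^{-r}$ and $|z|\le1/2$, and $\mathcal N_1(H)\le Cr$ there.

Put $\bar f=r^{-1}\sum_kf(\cdot-\zeta_k(0))$, so that $\mathcal N_1(\bar f-f)\le C\epsilon$. Cauchy's estimates give, in the norm $\mathcal N_1$,

$$
H(\cdot;w,z)=H(\cdot;0,0)-rz\bar f+O(r|z|^2+r4^r|w|).
$$

For $|v|\le1$, substitute $w=\tau^2v$ and $z=z(v)=-(\tau/r)\sum_{i=1}^qv^i$. Let $H_i$ be the coefficient of $v^i$ in the result. For $1\le i\le q$, we obtain

$$
\mathcal N_1(H_i/\tau-f)\le C(\epsilon+r4^r\tau).
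$$

Moreover, $\int H(y;w,z)\,dy=-rz$, so $\int H_i=\tau$.

*The remaining $q$ strata.* For $1\le i\le q$, define recursively

$$
\tau\psi_i=H_i+\sum_{j\ge2,\ j\mid i}\frac{(-\tau)^j}{j!}\,\psi_{i/j}^{(j-1)}. \tag{7}
$$

We claim that $\mathcal N_{1-i/(2r)}(\psi_i-f)\le1/4$. Suppose this holds for smaller indices. Cauchy's estimate then bounds $\psi_{i/j}^{(j-1)}$ in this norm by $C(j-1)!(2r)^{j-1}$. Hence

$$
\mathcal N_{1-i/(2r)}(\psi_i-f)\le C(\epsilon+r4^r\tau)+C\sum_{j\ge2}(2r\tau)^{j-1}.
$$

For small $\tau_0$ this is at most $1/4$, uniformly in $r$. Each $\psi_i$ is real on $\mathbb R$, and the derivative terms in (7) integrate to zero. So $\psi_i$ is a probability density. Let $\Psi_i$ be its distribution function.

*Cancellation.* Consider

$$
W(v)=H(\cdot;\tau^2v,z(v))+\sum_{i=1}^q\{\Psi_i(\cdot-\tau v^i)-\Psi_i\}.
$$

This is holomorphic for $|v|\le1$, with $\mathcal N_{1/4}(W(v))\le Cr$. By (7), its coefficients of $v,\dots,v^q$ vanish. Schwarz's lemma gives $\mathcal N_{1/4}(W(v)-W(0))\le Cr|v|^{q+1}$. Differentiating in $y$, we find

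$$
\left|\sum_{k=1}^rf(y-\zeta_k(\tau^2v)-z(v))+\sum_{i=1}^q\psi_i(y-\tau v^i)-(r+q)g(y)\right|\le Cr|v|^{q+1}f(y),
$$

where $g=(r\bar f+\sum_i\psi_i)/(r+q)$.

Now take $v=2(\epsilon/\tau_0^2)^r\cos r\theta$. The roots become $\zeta_k=2\epsilon\cos\{\theta+2\pi(k-1)/r\}$. Set $(f_k,s_k)=(f,\zeta_k+z(v))$ for $k\le r$, and $(f_{r+i},s_{r+i})=(\psi_i,\tau v^i)$ for $i\le q$. Both $|z(v)|$ and $|\tau v^i|$ are at most $2(\epsilon/\tau_0)^r\le\epsilon/10$. All the assertions follow. ∎

**Theorem 3.** *For all $N\ge1$ and $K\ge2$, we have $\Lambda(N,K)\ge cK^{-1}N^{-1/(2m)}$.*

*Proof.* Apply Lemma 3 with $r=\lceil(K+1)/2\rceil$ and $q=K-r$, so that $r(q+1)=m$. Take $\epsilon=c_1K^{-1}N^{-1/(2m)}$ with $c_1\le1/6$ small.

Make the strata equally likely. In stratum $k$, let $Y^1$ have density $f_k(\cdot-k/K)$, and set

$$
Y^0=Y^1-\Delta_k,\qquad \Delta_k=k/K-s_k(\theta).
$$

Assumptions 2 and 3 hold. Dividing all outcomes by $10$ ensures Assumption 4 and leaves $\gamma$ unchanged.

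The distribution of the intervention arm does not depend on $\theta$. By Lemma 3, the chi-squared divergence between the control distributions at $\theta$ and at $0$ is at most $16(C_0\epsilon)^{2m}\le16(C_0c_1)^2/N$. For small $c_1$, the sample distributions are therefore within total variation distance $(1-\alpha)/2$. On the other hand,

$$
\gamma(\pi)-\gamma(0)\ge\frac{1/K+1.9\epsilon}{1+3\epsilon}-\frac{1/K-1.9\epsilon}{1-3\epsilon}\ge0.8\epsilon .
$$

Continuity in $\theta$ and (6) give the result. ∎

Since $m=M$ for $K=2$ and $K=3$, Theorems 2 and 3 determine these cases exactly.

**Corollary 2.** *We have $\Lambda(N,2)\asymp N^{-1/4}$ and $\Lambda(N,3)\asymp N^{-1/8}$.*

### 5.2 A growing number of messages

We now use about half of the strata for the construction of Lemma 3. The other half produce exponentially many translates of it, which join to fill an interval.

**Theorem 4.** *There is a constant $C$ such that $\Lambda(N,K)\ge(1-\alpha)/120$ whenever $N\ge2$ and $K^3\ge C\log N$.*

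*Proof.* By increasing $C$, we may assume that $K$ is large. Put $r=\lfloor K/4\rfloor$, $L=\lfloor K/8\rfloor$, and $\epsilon=2^{-L}$. Make the strata equally likely. Give the first $2r$ strata the base densities $f_k$ and shifts $s_k(\theta)$ of Lemma 3, with $q=r$. Their shifted mixture is within total variation distance $\delta=(C_0\epsilon)^{r(r+1)}\le2^{-cK^3}$ of $g_0=g$.

Divide the other strata into $L$ consecutive groups of sizes $n_l\ge K2^{-l/2}/10$. This is possible because $\sum_{l\le L}\lceil K2^{-l/2}/10\rceil\le K/2$. Let $K_l$ be the number of strata preceding group $l$, and set

$$
\lambda_l=2^{-l},\qquad \nu_l=\lambda_lK_l/n_l\le10\cdot2^{-l/2}.
$$

Write $\mathsf U[a,b]$ for the uniform distribution. Exchanging two adjacent intervals gives

$$
\begin{aligned}
K_l\,\mathsf U[0,\nu_l]+n_l\,\mathsf U[\nu_l,\nu_l+\lambda_l]
&=K_l\,\mathsf U[\lambda_l,\lambda_l+\nu_l]+n_l\,\mathsf U[0,\lambda_l]\\
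&=(K_l+n_l)\,\mathsf U[0,\lambda_l+\nu_l].
\end{aligned} \tag{8}
$$

Choose $b\in\{0,1\}^L$ with $b_L=0$, and add the groups in order. At step $l$:

1. Convolve each earlier base distribution with $\mathsf U[0,\nu_l]$, and increase its shift by $b_l\lambda_l$.
2. Give each stratum of group $l$ the base distribution $g_{l-1}*\mathsf U[\nu_l,\nu_l+\lambda_l]$ and the shift $-b_l\nu_l$.
3. Define $g_l=g_{l-1}*\mathsf U[0,\lambda_l+\nu_l]$.

Convolution does not increase total variation distance. By (8) and induction, the shifted mixture after step $l$ is within $\delta$ of $g_l$. The base distributions and $g_L$ do not depend on $(\theta,b)$.

Let $\sigma_k(\theta,b)$ be the final shifts. Then

$$
\sigma_1=s_1(\theta)+\sum_{l<L}b_l2^{-l},\qquad \sigma_K=0,
$$

and

$$
\sum_{k<K}\sup_{\theta,b}|\sigma_{k+1}-\sigma_k|\le6K\epsilon+\sum_l(\lambda_l+2\nu_l)\le52 .
$$

We can therefore choose constants $2=d_1\le\dots\le d_K=60$ such that $\Delta_k=d_k-\sigma_k$ is nonnegative and nondecreasing in $k$ for every $(\theta,b)$.

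In stratum $k$, let $Y^1-d_k$ have the base distribution, and put $Y^0=Y^1-\Delta_k$. Each outcome is within $100$ of a variable whose density is at most $2f$. Dividing all outcomes by $1000$ thus ensures Assumption 4.

The intervention arm has the same distribution for all $(\theta,b)$, and any two control distributions are within $2\delta$. Any two sample distributions are consequently within $2N2^{-cK^3}\le(1-\alpha)/2$, provided $C$ is large.

The sum in $\sigma_1$ ranges over $0,2\epsilon,\dots,1-2\epsilon$, while $s_1(\theta)$ covers $[-\epsilon,\epsilon]$. Hence $\gamma=(2-\sigma_1)/60$ covers an interval of length $1/60$, and (6) applies. ∎

**Corollary 3.** *Let $N\to\infty$, with $K$ depending on $N$. There are constants $c,C>0$ such that $\Lambda(N,K)\to0$ if $K^3\log K\le c\log N$, whereas $\liminf\Lambda(N,K)>0$ if $K^3\ge C\log N$.*

*Proof.* Since $2M\le K^2$, Theorem 2 gives $\Lambda(N,K)\le\exp\{-\log N/(2K^2)\}$ in the first case when $c$ is small. This tends to zero because $K^2=O((\log N)^{2/3})$. The second case is Theorem 4. ∎

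## 6 Discussion

Under a location shift model, discreteness of engagement reduces the sensitivity parameter to finitely many candidates. With $h$ unspecified, this yields uniformly shrinking confidence sets only for about $(\log N)^{1/3}$ messages or fewer. The REACH analysis in [1] involved 215 subjects and six months of daily messages. Our constants are not calibrated to a particular trial, but the results support treating $\gamma$ as a sensitivity parameter in studies of this kind. The lower bounds hold even when all subjects at an engagement level have exactly the same treatment effect. They are worst-case statements, and particular distributions can be much more informative.

The closest identification result is due to Loh [2], who studies additive models with a discrete regressor and an independent binary instrument. He uses the same moment equations to prove finite identification and generic point identification. He also obtains $\sqrt N$-consistency under point identification and a nonsingular Jacobian. Theorem 1 is a quantitative form of finite identification for our design that needs neither condition. Recent work on principal stratification without principal ignorability develops partial identification regions and sensitivity bounds under other restrictions [6, 7].

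Slow rates are familiar in mixture models. Feller et al. [8] exhibit the rate $N^{-1/4}$ in principal stratification with two Gaussian components, so the case $K=2$ of Corollary 2 is to be expected. For $K$ translates of one known kernel, the minimax Wasserstein rate is $N^{-1/(2K)}$ with equal weights [9] and $N^{-1/(4K-2)}$ with unknown weights [10, 11]. In our setting, the intervention arm reveals the weights and shapes of all components. The fact that the shapes may differ nevertheless changes the dependence on $K$ from linear to quadratic. Two ideas in the proofs have precedents in algebraic complexity. Chattopadhyay et al. [12] use Wronskians to bound orders of vanishing by a quadratic in the number of terms. García-Marco and Koiran [13] use roots of unity to build short linear relations among shifted powers, which our Chebyshev construction resembles.

Two gaps remain. For $K\ge4$, our exponents $1/(2M)$ and $1/(2m)$ differ by a factor of less than two, and we do not know the exact value. The threshold in Corollary 3 is determined only up to a factor of order $(\log\log N)^{1/3}$. Replacing $K^{CK}$ by $C^K$ in Theorem 2 would remove that factor.
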